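\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hitP}{\mathbb{P}_{\mathrm{hit}}}
\newcommand{\tail}{\overline P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Geographic Caching with Nested Random Coding:\\
Asymptotic Optimality among Nearly Ranked Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elias and B{\l}aszczyszyn found the best way of caching linear combinations
of contents when all base stations encode the same sets of contents. We let
the stations fill their caches independently at random, using arbitrary
codes. A policy is {\em ranked} if, for each content, the possible caches can
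be ordered by their usefulness. Deterministic coded caching, independent
uncoded caching and all random allocations of separately coded contents are
ranked. For general coverage and popularity distributions and caches of size
$L$, we give an explicit upper bound $\Phi(L)$ on the hit probability of
ranked policies. A linear policy with {\em nested random supports}, which is
nearly ranked, attains this bound as $L\to\infty$. This determines the
asymptotic optimum over nearly ranked policies, and it can be strictly larger
than that of all the earlier classes. Without any ranking assumption, we show
that the hit probability is at most $\Phi(L)/0.7$, and that in the Boolean
model uncoded caching is optimal for all libraries and cache sizes if and only
if the mean coverage is at most one. We also show that $\Phi(L)$ bounds all
linear policies with generic coefficients when no location is covered by more
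than three stations.
\end{abstract}

\begin{IEEEkeywords}
Cellular caching, Network coding, Hit probability, Randomized placement,
Entropy inequalities, Stochastic geometry.
\end{IEEEkeywords}

\section{Introduction}

Caches installed at base stations (BSs) relieve the backhaul of a cellular
network, but each of them holds only a small part of the library. Where cells
overlap, a user can draw on several caches, and it pays to make these caches
different. The difficulty is that one placement has to work for users covered
by one BS, by two, or by many.

Two ways of creating this diversity are well understood. One is {\em
randomization}: every BS samples a set of uncoded contents on its
own~\cite{BG}. It wastes memory whenever two covering BSs pick the same
content. The other is {\em coding}: all BSs keep independent linear
combinations of the same contents~\cite{ABG,EB}. It wastes memory whenever a
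user collects too few equations, or more than are needed. The main result of
Elias and B{\l}aszczyszyn~\cite{EB} is a dynamic program for the best policy
of the second kind with block-by-block decoding. As they point out, this
optimum and that of~\cite{BG} are taken over different classes and are not
easily compared.

In this paper we solve the problem, asymptotically in the cache size $L$, over
a class that contains both. Throughout, the BSs randomize independently of
each other and of their positions. Let $p_n$ be the probability of being
covered by $n$ BSs and $a_j$ the popularity of content $j$. The optimal hit
probability turns out to be governed by
\begin{equation}\label{e.Phi}
\Phi(L)=\min_{\lambda\ge0}\Bigl\{\lambda L+\sum_{j}\int_0^1
\sup_{k\ge1}\Bigl(a_j\sum_{n\ge k}np_ns^{n-1}-\lambda s^{k-1}\Bigr)^+ds\Bigr\}.
\end{equation}
We attach to every policy, linear or not, a {\em disorder} $\Delta\ge0$, and
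prove that its hit probability is at most $\Phi(L+\Delta)$. The disorder
vanishes for {\em ranked} policies, among them those of~\cite{BG,ABG,EB}. We
then construct a policy with $\Delta\le1$ that stores $L$ linear combinations
of whole contents. For a fixed Boolean or SINR coverage model it reaches
$\Phi(L)$ up to a relative error $O(\sqrt{\log L/L})$, whatever the library
and the popularities (Theorem~\ref{t.main}).

Three further results need no assumption on the disorder. No policy exceeds
$\Phi(L)/0.7$ (Proposition~\ref{p.constant}). In the Boolean model, coding can
improve on~\cite{BG} precisely when the mean coverage exceeds one
(Proposition~\ref{p.boolean}). If at most three BSs cover a user, then
$\Phi(L)$ bounds all linear policies with generic coefficients and arbitrary
random supports, and it bounds all policies if moreover $9p_3\le4p_2$
(Theorem~\ref{t.three}). We do not prove that $\Phi(L)$ bounds every policy
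for every coverage distribution.

\subsection*{Related Work}
Coded caches in the plane were introduced by Altman et al.~\cite{AAG}.
B{\l}aszczyszyn and Giovanidis~\cite{BG} optimized independent uncoded
caching. Avrachenkov et al.~\cite{ABG} reduced the deterministic allocation of
coded chunks to a knapsack problem. They also proposed random allocations
under an average memory constraint, and solved that problem for contents made
of one chunk. Contents are likewise coded separately in~\cite{BGL,XT}. For a
single content, such problems are close to distributed storage
allocation~\cite{LDH} and to the sharp tail bounds for sums of nonnegative
variables obtained recently in~\cite{Ling,CSW}. Section~\ref{s.num} shows that
coding across contents can beat every separate allocation.

If recovery may depend only on the number of caches reached, the problem is
one of priority encoding~\cite{PET} or symmetric multilevel diversity
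coding~\cite{RYH,YZ}, where separate coding is optimal. We borrow from that
theory the telescoping use of Han's inequality~\cite{Han}. Nested supports
appear in priority random linear codes~\cite{LLL} and expanding window
fountain codes~\cite{EWF}, with windows common to all encoders. Here each BS
draws its own windows. Our ranking condition is the one that defines linear
(or complete) simple games~\cite{TZ}.

Partial recovery from independently drawn coded symbols was studied for
LT-type ensembles by Sanghavi~\cite{San}, Hofmeister et al.~\cite{HBY} and
Bar-Lev et al.~\cite{BEG}, with all source symbols treated alike. The integral
in~\cite[Lemma~10]{BEG} is a continuous counterpart of our memory
cost~\eqref{e.cost}.

Section~\ref{s.model} sets up the model. Section~\ref{s.opt} contains the
bounds and the new policy. Section~\ref{s.num} compares it with earlier
policies on examples, and Section~\ref{s.conc} concludes.

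\section{Randomized Caching with Network Coding Model}\label{s.model}

\subsection{Coverage and Popularity Distributions}
As in~\cite{EB}, the network enters only through the number $N$ of BSs
covering the typical user. We write $p_n=\Pr\{N=n\}$ and
$\tail(k)=\Pr\{N\ge k\}$. In the {\em Boolean model}, $N$ is a Poisson
variable, whose mean we denote by $t$. In the {\em SINR model} with threshold
$\tau$, we have $N\le\lceil1/\tau\rceil$. The user requests content
$j\in\{1,\ldots,J\}$ with probability $a_j$, independently of everything else.

\subsection{Content Placement and Recovery}
The contents $W_1,\ldots,W_J$ are independent and uniform on a common finite
alphabet. Entropy $H$ is measured in units of one content, and $W_X$ stands
for $(W_j)_{j\in X}$. A {\em policy with memory $L$} has two parts.

{\em Placement.} The BSs draw independent, identically distributed {\em
states} $\theta_i$, independently of $N$. BS $i$ stores a function $Y_i$ of
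the library, determined by $\theta_i$. Users know the states of the BSs that
cover them. Entropies are computed for fixed states, and $\Ex$ averages over
the states. We require $\Ex H(Y_1)\le L$.

{\em Service rule.} Each finite set $T$ of BSs serves a set $A_T$ of contents,
such that $W_{A_T}$ is a function of $Y_T=(Y_i)_{i\in T}$. The set $A_T$ is a
symmetric measurable function of the states in $T$, it increases with $T$, and
$A_\emptyset=\emptyset$. One may always take for $A_T$ the set of all
decodable contents.

With $[n]=\{1,\ldots,n\}$, we put
\begin{equation}\label{e.hit}
u_{j,n}:=\Pr\{j\notin A_{[n]}\}^{1/n},\qquad
\hitP=\sum_ja_j\sum_{n\ge1}p_n\,(1-u_{j,n}^n).
\end{equation}

In a {\em block policy}, $L$ is an integer and the state specifies sets of
contents $C_1,\ldots,C_L$, with an arbitrary joint distribution. The $l$-th
memory block holds one linear combination of the contents in its {\em support}
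$C_l$. Following~\cite{ABG,EB}, we treat the coefficients as {\em generic},
that is, algebraically independent across blocks, contents and BSs. For linear
policies, $H$ may be read as rank, again in units of one content. Our proofs
use only that $H$ is monotone and submodular, with $H(W_X)=|X|$, so they cover
both readings.

\subsection{Ranked Policies}
A {\em score} is a measurable real function of the state. A policy is {\em
ranked} if each content $j$ has a score with the following property: a set of
BSs that serves $j$ still serves it after one BS is replaced by a BS with at
least the same score.

We also need to measure how far a policy is from being ranked. Given a score,
let $i^*$ be the BS with the highest score in $T=[n+1]$, ties being broken
uniformly at random. Define
\begin{equation}\label{e.disorder}
\delta_{j,n}:=\inf_{\text{scores}}\Pr\Bigl\{j\in A_{T\setminus i^*},\
j\notin\bigcap_{i\in T}A_{T\setminus i}\Bigr\},\qquad
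\Delta:=\sum_j\sum_{n\ge1}\frac{\delta_{j,n}}{n(n+1)}.
\end{equation}
We call $\Delta$ the {\em disorder}. Ranked policies have $\Delta=0$, because
for $i\ne i^*$ the set $T\setminus i$ arises from $T\setminus i^*$ on
replacing $i$ by $i^*$. A policy is {\em nearly ranked} if $\Delta\le1$.

\section{Hit Probability Optimization Problem}\label{s.opt}
For an integer $L\ge1$ we want to determine
\begin{equation}\label{e.problem}
\hitP^*(L):=\sup\{\hitP:\text{ nearly ranked policies with memory }L\}.
\end{equation}
We first place the earlier problems within this one.

\begin{remark}\label{r.earlier}
The policies of~\cite{EB} are block policies with deterministic supports.
Their service depends only on the number of BSs, so they are ranked by a
constant score. This remains true if the supports overlap and the user solves
all equations jointly. The independent policy of~\cite{BG} is ranked by the
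indicator that $j$ is stored.
\end{remark}

\begin{remark}\label{r.separate}
Under {\em separate coding}, a BS in state $\theta$ keeps generic combinations
of the chunks of content $j$, of total size $w_j(\theta)\in[0,1]$. A set $T$
serves $j$ when $\sum_{i\in T}w_j(\theta_i)\ge1$. Such a policy is ranked by
the scores $w_j$, whatever their distribution. This covers both the
deterministic and the random allocations of~\cite{ABG}, for any number of
chunks.
\end{remark}

\subsection{Properties of General Caching Policies}
Fix any policy with memory $L$. Put $h_n=\Ex H(Y_{[n]})$ and
$$r_{j,n}:=\Pr\Bigl\{j\in\bigcap_{i\le n+1}A_{[n+1]\setminus i}\Bigr\},\qquad
b_j:=\sum_{n\ge1}\frac{r_{j,n}}{n(n+1)}\in[0,1].$$

\begin{lemma}\label{l.memory}
We have $(n+1)h_n-nh_{n+1}\ge\sum_jr_{j,n}$ for all $n\ge1$, and
$\sum_jb_j\le L$.
\end{lemma}
\begin{IEEEproof}
Fix the states in $T=[n+1]$ and let $X=\bigcap_iA_{T\setminus i}$. Han's
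inequality~\cite{Han}, a consequence of submodularity, says that
$\sum_iH(Y_{T\setminus i}\mid W_X)\ge nH(Y_T\mid W_X)$. Each $Y_{T\setminus i}$
determines $W_X$, so dropping the conditioning adds $|X|$ to each of these
entropies. Hence $\sum_iH(Y_{T\setminus i})-nH(Y_T)\ge|X|$. Taking
expectations gives the first claim. Dividing it by $n(n+1)$ and summing gives
$\sum_jb_j\le\sum_n\bigl(h_n/n-h_{n+1}/(n+1)\bigr)\le h_1\le L$.
\end{IEEEproof}

The next lemma relates $r_{j,n}$ to the miss probability. It involves
\begin{equation}\label{e.fn}
f_n(u):=1-(n+1)u^n+nu^{n+1}=n(n+1)\int_u^1s^{n-1}(1-s)\,ds,
\end{equation}
which is the probability that at least two of $n+1$ independent uniform
variables on $(0,1)$ exceed $u$.

\begin{lemma}\label{l.rank}
For all $j$ and $n$, we have $u_{j,n+1}\le u_{j,n}$ and
$r_{j,n}+\delta_{j,n}\ge f_n(u_{j,n})$.
\end{lemma}
\begin{IEEEproof}
Write $u=u_{j,n}$. We use the Loomis--Whitney inequality for product
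measures~\cite{Finner}: if nonnegative functions $\chi_1,\ldots,\chi_{n+1}$ of
$n+1$ independent variables are such that $\chi_i$ does not depend on the
$i$-th one, then $\Ex\prod_i\chi_i\le\prod_i(\Ex\chi_i^n)^{1/n}$. With
$\chi_i=\ind\{j\notin A_{[n+1]\setminus i}\}$ it gives
$u_{j,n+1}^{n+1}\le u^{n+1}$.

Now fix a score. The randomized quantile transform gives uniform variables
$V_i$ that order the BSs by score and break ties at random, with the pairs
$(\theta_i,V_i)$ independent and identically distributed. Let
$M=\max_{i\le n}V_i$. By symmetry, and since $1-M\le(1-u)+(u-M)^+$,
\begin{align*}
\Pr\{j\notin A_{[n+1]\setminus i^*}\}
&=(n+1)\,\Ex\bigl[(1-M)\ind\{j\notin A_{[n]}\}\bigr]\\
&\le(n+1)(1-u)u^n+(n+1)\int_0^us^n\,ds=1-f_n(u).
\end{align*}
On the other hand, $\Pr\{j\in A_{[n+1]\setminus i^*}\}$ equals $r_{j,n}$ plus
the probability appearing in~\eqref{e.disorder}. Take the infimum over scores.
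\end{IEEEproof}

Call a sequence $1=u_0\ge u_1\ge u_2\ge\ldots\ge0$ a {\em profile}. It can be
described by the function $\kappa(s)=\min\{n\ge1:u_n<s\}$ on $(0,1)$, where
$\min\emptyset=\infty$. Every non-increasing function with values in
$\{1,2,\ldots,\infty\}$ arises in this way, up to countably many points. With
the convention $s^\infty=0$, define the {\em gain} and the {\em cost} of a
profile by
\begin{align}
g(u)&:=\sum_{n\ge1}p_n(1-u_n^n)
=\int_0^1\sum_{n\ge\kappa(s)}np_ns^{n-1}\,ds,\label{e.gain}\\
c(u)&:=\sum_{n\ge1}\frac{f_n(u_n)}{n(n+1)}
=\int_0^1s^{\kappa(s)-1}\,ds
=\sum_{k\ge1}\frac{u_{k-1}^k-u_k^k}{k}.\label{e.cost}
\end{align}
The middle equality in~\eqref{e.cost} follows from~\eqref{e.fn} and
$\sum_{n\ge k}s^{n-1}(1-s)=s^{k-1}$. For real $L>0$ we define
\begin{equation}\label{e.profile}
\Phi(L):=\sup\Bigl\{\sum_ja_jg(u_j):\ u_1,\ldots,u_J\text{ profiles},\
\sum_jc(u_j)\le L\Bigr\}.
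\end{equation}

\begin{proposition}\label{p.upper}
Every policy with memory $L$ and disorder $\Delta$ satisfies
$\hitP\le\Phi(L+\Delta)$.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{l.rank}, $u_j=(u_{j,n})_n$ is a profile, and
$\sum_jc(u_j)\le\sum_jb_j+\Delta$. Apply Lemma~\ref{l.memory}
and~\eqref{e.hit}.
\end{IEEEproof}

\subsection{Solution of the Profile Optimization Problem}
Problem~\eqref{e.profile} reduces to a search for one multiplier. We say that
a profile has {\em depth} $K$ if $u_n=u_K$ for all $n\ge K$. We shall use the
condition
\begin{equation}\label{e.K}
np_n\ \text{is non-increasing for}\ n\ge K.
\end{equation}
It holds with $K=\lceil t\rceil$ in the Boolean model and with
$K=\lceil1/\tau\rceil$ in the SINR model.

\begin{proposition}\label{p.formula}
The supremum in~\eqref{e.profile} is attained and is given by~\eqref{e.Phi}.
In particular, $\Phi(\beta L)\ge\beta\Phi(L)$ for $0<\beta\le1$.
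Under~\eqref{e.K}, the optimal profiles can be taken of depth $K$.
\end{proposition}
\begin{IEEEproof}
For $\lambda\ge0$ and $0<s<1$ let
$$F_{j,k}(s)=a_j\sum_{n\ge k}np_ns^{n-1}-\lambda s^{k-1},\qquad
F_{j,\infty}(s)=0.$$
As a function of $k$, this is continuous on the compact set
$\{1,2,\ldots,\infty\}$. So it has a smallest maximizer $\kappa_j^-(s)$ and a
largest one $\kappa_j^+(s)$. Put
$D(\lambda)=\sum_j\int_0^1\max_kF_{j,k}(s)\,ds\in[0,1]$. By~\eqref{e.gain}
and~\eqref{e.cost}, all profiles satisfy
\begin{equation}\label{e.weak}
\sum_ja_jg(u_j)\le\lambda\sum_jc(u_j)+D(\lambda),
\end{equation}
with equality if $\kappa_j(s)$ is a maximizer for all $j$ and almost all $s$.
In particular, $\Phi(L)\le\lambda L+D(\lambda)$.

For $k<l\le\infty$, the function
$$\frac{F_{j,k}(s)-F_{j,l}(s)}{s^{k-1}}
=a_j\sum_{k\le n<l}np_ns^{n-k}-\lambda+\lambda s^{l-k}$$
is non-decreasing in $s$. A weak or strict preference for $k$ over a larger
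index therefore persists when $s$ grows. Hence $\kappa_j^-$ and $\kappa_j^+$
are non-increasing, and they describe profiles. Let $c^-$ and $c^+$ be the
total costs of these two families of profiles.

The function $D$ is convex. Its integrands are maxima of affine functions of
$\lambda$ with slopes $-s^{k-1}\in[-1,0]$. By dominated convergence, its right
derivative is $-c^+$ and, for $\lambda>0$, its left derivative is $-c^-$. Let
$\lambda$ minimize $\lambda L+D(\lambda)$. Then $c^+\le L$. If $\lambda=0$,
the profiles $\kappa_j^+$ are feasible and attain the bound. If $\lambda>0$,
we also have $c^-\ge L$. Use $\kappa_j^+$ on $(0,w]$ and $\kappa_j^-$ on
$(w,1)$. The resulting functions are non-increasing, and their total cost
moves continuously from $c^-$ to $c^+$ as $w$ goes from $0$ to $1$. For some
$w$ it equals $L$, and then~\eqref{e.weak} gives total gain
$\lambda L+D(\lambda)$. This proves~\eqref{e.Phi}. The inequality for
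$\Phi(\beta L)$ follows because $D\ge0$.

Under~\eqref{e.K}, we have $F_{j,k}(s)/s^{k-1}\le F_{j,K}(s)/s^{K-1}$ for
finite $k>K$, so $F_{j,k}\le\max(F_{j,K},0)$. The same argument can then be
run with $k\in\{1,\ldots,K,\infty\}$, without changing $D$. It yields profiles
of depth $K$.
\end{IEEEproof}

\subsection{The Nested Coding Policy}\label{ss.nested}
Take profiles $u_1,\ldots,u_J$ of depth $K$, and divide the memory into {\em
layers} of $L_1,\ldots,L_K$ blocks. The state of BS $i$ is a family of
independent {\em marks} $U_{ij}$, $j\le J$, uniform on $(0,1)$. All the blocks
in its $k$-th layer have the support
$$S_{i,k}:=\{j:U_{ij}>u_{j,k}\}.$$
Thus $S_{i,1}\subset\ldots\subset S_{i,K}$. The aim is that a set $T$ of
$n\le K$ BSs should use its first $n$ layers to recover
$S_T:=\bigcup_{i\in T}S_{i,n}$. A content that lies in the supports of several
BSs is only one unknown, and this is where memory is saved.

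To make this precise, we {\em charge} each $j\in S_T$ to one pair $(i,k)$.
Here $i$ is the BS of $T$ with the largest mark for $j$, and $k\le n$ is
defined by $u_{j,k}<U_{ij}\le u_{j,k-1}$. (Ties have probability zero.) Call
$T$ {\em good} if at most $L_k$ contents are charged to $(i,k)$, for all
$i\in T$ and $k\le n$.

A good set recovers $S_T$. Indeed, the blocks in its first $n$ layers involve
only contents of $S_T$. Each of these contents can be assigned a block of its
own that contains it, in the layer to which it is charged. The determinant of
the corresponding square system is a nonzero polynomial in the coefficients,
so it does not vanish for generic ones. The {\em nested policy} is this block
policy with the service rule
$$A_T:=\bigcup\{S_{T'}:\ T'\subset T,\ 1\le|T'|\le K,\ T'\text{ good}\}.$$

We can now state the main result.

\begin{theorem}\label{t.main}
Consider arbitrary coverage and popularity distributions and integers
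$K,L\ge1$. Let
$$\omega=\ln(2K^3L),\qquad
\varepsilon=\frac{\sqrt{2KL\omega}+K(\omega+2)+1}{L}.$$
Every ranked policy with memory $L$ has $\hitP\le\Phi(L)$, and
\begin{equation}\label{e.main}
(1-\varepsilon)\,\Phi(L)-\tail(K+1)\ \le\ \hitP^*(L)\ \le\
\Bigl(1+\frac1L\Bigr)\Phi(L).
\end{equation}
The lower bound is achieved by a nearly ranked nested policy with at most $L$
blocks at every BS. Under~\eqref{e.K}, the term $\tail(K+1)$ can be omitted.
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Propositions~\ref{p.upper} and~\ref{p.formula}.
For the lower bound let $L_0=L-\sqrt{2KL\omega}-K(\omega+2)$. We may assume
$L_0>0$, since otherwise $\varepsilon>1$ and empty caches will do.

{\em Parameters.} Take optimal profiles for $\Phi(L_0)$ and replace $u_{j,n}$
by $u_{j,K}$ for $n>K$. This does not raise the cost, and it lowers the total
gain by at most $\tail(K+1)$. Under~\eqref{e.K} no replacement is needed. Set
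$$\ell_k=\sum_j\int_{u_{j,k}}^{u_{j,k-1}}s^{k-1}\,ds,\qquad
L_k=\bigl\lceil\ell_k+\sqrt{2\ell_k\omega}+\omega\bigr\rceil+1.$$
By~\eqref{e.cost}, $\sum_k\ell_k\le L_0$. The Cauchy--Schwarz inequality then
gives $\sum_kL_k\le L_0+\sqrt{2KL_0\omega}+K(\omega+2)\le L$.

{\em Most sets are good.} Let $|T|=n\le K$, $i\in T$ and $k\le n$. Content $j$
is charged to $(i,k)$ with probability
$\int_{u_{j,k}}^{u_{j,k-1}}s^{n-1}ds$, independently of the other contents.
Since $k\le n$, these probabilities sum to at most $\ell_k$. By Bernstein's
inequality~\cite{BLM}, a sum of independent indicators with mean at most
$\ell$ exceeds $\ell+\sqrt{2\ell\omega}+\omega$ with probability at most
$e^{-\omega}$. One additional content adds at most $1$ to the count. Hence,
for every $j$,
\begin{equation}\label{e.good}
\Pr\{T\text{ is not good}\mid\text{all marks of content }j\}
\le K^2e^{-\omega}=\frac1{2KL}=:\eta.
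\end{equation}

{\em Hit probability.} Let $n\ge1$ and $m=\min(n,K)$, so that
$u_{j,m}=u_{j,n}$. Suppose that some BS of $[n]$ has a mark for $j$ above
$u_{j,n}$. Then $j$ is served as soon as the $m$ BSs with the largest marks
for $j$ form a good set. By~\eqref{e.good},
$\Pr\{j\in A_{[n]}\}\ge(1-\eta)(1-u_{j,n}^n)$. Therefore
$\hitP\ge(1-\eta)\Phi(L_0)-\tail(K+1)$, without the last term
under~\eqref{e.K}. By Proposition~\ref{p.formula},
$$(1-\eta)\Phi(L_0)\ge(1-\eta)\frac{L_0}{L}\Phi(L)\ge(1-\varepsilon)\Phi(L).$$

{\em Disorder.} Use $U_{ij}$ as the score for $j$, and let $T=[n+1]$. If
$j\in A_{T\setminus i^*}$, then at least two marks for $j$ in $T$ exceed
$u_{j,n}$. This has probability $f_n(u_{j,n})$. Condition on such marks, and
let $T^+$ consist of the $m+1$ BSs with the largest ones. Each $m$-element
subset $T'$ of $T^+$ contains one of the two leading BSs, so $j\in S_{T'}$.
Each $T\setminus i$ contains such a subset. Thus $j$ lies in every
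$A_{T\setminus i}$, unless one of these $m+1\le K+1$ subsets is not good.
By~\eqref{e.good}, $\delta_{j,n}\le(K+1)\eta f_n(u_{j,n})$. Finally,
\eqref{e.cost} gives $\Delta\le(K+1)\eta L_0\le1$.
\end{IEEEproof}

For a fixed Boolean or SINR model, \eqref{e.K} holds with a constant $K$, and
so $\hitP^*(L)=(1+O(\sqrt{\log L/L}))\Phi(L)$. For any other fixed coverage
distribution, the choice $K=\lceil\sqrt L\rceil$ shows that
$\hitP^*(L)-\Phi(L)\to0$. Both statements are uniform in $J$ and in the
popularities.

\subsection{Bounds without the Ranking Assumption}
We now allow any disorder. Say that a set of BSs is {\em minimal} for $j$ if
it serves $j$ and none of its proper subsets does. Let $m_{j,k}$ be the
probability that $[k]$ is minimal for $j$.

\begin{lemma}\label{l.minimal}
For every policy, $1-u_{j,n}^n\le nb_j$ for all $n$, and
$\sum_{k\ge1}m_{j,k}/k\le b_j$.
\end{lemma}
\begin{IEEEproof}
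Let $q_n=1-u_{j,n}^n$, and let $Z$ count the $n$-element subsets of $[n+1]$
that serve $j$. Then $\Ex Z=(n+1)q_n$ and $\Pr\{Z\ge1\}=q_{n+1}-m_{j,n+1}$.
Since $Z-n\ind\{Z\ge1\}\le\ind\{Z=n+1\}$, we get
$$\frac{r_{j,n}}{n(n+1)}\ge\frac{q_n}{n}-\frac{q_{n+1}}{n+1}
+\frac{m_{j,n+1}}{n+1}.$$
Summing from $n$ onwards gives the first claim. Summing from $1$ onwards gives
the second, because $q_1=m_{j,1}$.
\end{IEEEproof}

\subsubsection{General Coverage}
Here we obtain a bound within a constant factor.

\begin{proposition}\label{p.constant}
Every policy with memory $L$ satisfies $0.7\,\hitP\le\Phi(L)$.
\end{proposition}
\begin{IEEEproof}
Let $\alpha=0.7$. By Lemmas~\ref{l.memory} and~\ref{l.minimal}, it suffices to
find, for each $b\in(0,1]$, a profile with $c(u)\le b$ and
$1-u_n^n\ge\alpha\min(1,nb)$ for all $n$. Put
$$\sigma(z)=-\frac{\ln(1-\alpha z)}{z}=\sum_{k\ge1}\frac{\alpha^kz^{k-1}}{k}
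\quad(0\le z\le1),\qquad\sigma(z)=\sigma(1)\quad(z>1),$$
and $u_n=e^{-b\sigma(nb)}$ for $n\ge1$. This is a profile. We have
$u_n^n=1-\alpha nb$ if $nb\le1$, and $u_n^n\le1-\alpha$ otherwise.

Substituting $s=e^{-bx}$ in~\eqref{e.cost} gives
$c(u)=b\int_0^\infty e^{-bx\kappa}dx$, where $\kappa=\min\{n:\sigma(nb)>x\}$.
The integrand is at most $1$ for $x\le\sigma(0)=\alpha$, and it vanishes for
$x\ge\sigma(1)$. For $x=\sigma(z)$ with $0<z<1$ we have $b\kappa>z$, so the
integrand is at most $1-\alpha z$. Integration by parts yields
$$\frac{c(u)}{b}\le\alpha+\int_0^1(1-\alpha z)\,d\sigma(z)
=-(1-\alpha)\ln(1-\alpha)+\alpha\sum_{k\ge1}\frac{\alpha^k}{k^2}
<0.362+0.7\cdot0.9<1.$$
\end{IEEEproof}

So, for large caches, the nested policy asymptotically secures at least $70\%$
of the hit probability of any policy. Neither reference policy has this
guarantee. Take equal popularities. If $N\equiv n$ and $J=nL$, coding achieves
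$\hitP=1$, whereas the policy of~\cite{BG} achieves $1-(1-1/n)^n$, which tends
to $1-1/e$. If $\tail(k)=1/k$ for $k\le n$ and $\tail(n+1)=0$, the policies
of~\cite{EB} achieve at most $L/J$, whereas that of~\cite{BG} achieves
$(1+o(1))(L/J)\sum_{k\le n}1/k$ as $J\to\infty$.

\subsubsection{Boolean Model}
In this model there is a sharp threshold for the usefulness of coding.

\begin{proposition}\label{p.boolean}
Let $N$ be Poisson with mean $t$. If $t\le1$, the independent uncoded policy
of~\cite{BG} is optimal among all policies, for all popularities and all
integers $L\ge1$. If $t>1$, there are $J$ and $L$ for which, with equal
popularities, the nested policy is strictly better.
\end{proposition}
\begin{IEEEproof}
Let $X$ count the sets of covering BSs that are minimal for $j$. Content $j$
is missed exactly when $X=0$, and $\Ex X=\sum_km_{j,k}t^k/k!$. We need the
Poisson form of a standard correlation bound, $\Pr\{X=0\}\ge e^{-\Ex X}$, and
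include its short proof. Let $\varphi(z)=\Ex e^{-zX}$ for $z\ge0$. Let
$X^{(k)}$ be the count of minimal sets among the BSs of $[k]$ together with an
independent Poisson sample of mean size $t$. Since
$\binom nkp_n=p_{n-k}t^k/k!$, we have
$$-\varphi'(z)=\sum_{k\ge1}\frac{t^k}{k!}\,
\Ex\bigl[\ind\{[k]\text{ is minimal}\}\,e^{-zX^{(k)}}\bigr]
\le e^{-z}\varphi(z)\,\Ex X.$$
The inequality holds because $X^{(k)}$ counts $[k]$ as well as all the minimal
sets of the independent sample. Integrating $-\varphi'/\varphi$ over
$(0,\infty)$ gives the bound.

For $t\le1$ we have $t^k/k!\le t/k$. By Lemma~\ref{l.minimal}, content $j$ is
thus missed with probability at least $e^{-tb_j}$. Now $b_j\in[0,1]$ and
$\sum_jb_j\le L$. Hence a BS can draw a set of at most $L$ uncoded contents
that contains each $j$ with probability $b_j$~\cite{BG}. This policy misses
$j$ with probability exactly $e^{-tb_j}$.

For $t>1$, give every content the profile with $u_1=v$ and $u_n=0$ for
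$n\ge2$. Its cost is $1-v+v^2/2$, which we take as the value of $L/J$, and
$1-g(u)=e^{-t}(1+tv)$. By convexity, the best independent uncoded policy has
miss probability
$$e^{-tL/J}=e^{-t}\Bigl(1+tv+\frac{t^2-t}{2}\,v^2+O(v^3)\Bigr).$$
This is larger for a small rational $v>0$. Keep $L/J$ fixed, let $L$ grow and
apply Theorem~\ref{t.main}.
\end{IEEEproof}

\subsubsection{Coverage by at Most Three Stations}
This case includes the SINR model with $\tau\ge1/3$. Fix a content $j$ and
drop it from the notation. The pairs of states that serve $j$ form a graph.
Let $G_{ik}=\ind\{j\in A_{ik}\}$, where $A_{ik}=A_{\{i,k\}}$, and let
$d_i=\Ex[G_{ik}\mid\theta_i]$ for $k\ne i$. Put
$$q=\Ex G_{12}=1-u_2^2,\qquad\mu=\Ex[G_{12}\min(d_1,d_2)],\qquad
\nu=\Ex[G_{12}G_{13}G_{23}].$$
By inclusion and exclusion,
\begin{equation}\label{e.union}
\Pr\{j\in A_{12}\cup A_{13}\cup A_{23}\}=3q-3\Ex d_1^2+\nu.
\end{equation}
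Lemma~\ref{l.memory} sees only the triangle density $\nu=r_{j,2}$, which can
vanish for a policy that is not ranked. The following inequality replaces
Lemma~\ref{l.rank}.

\begin{lemma}\label{l.graph}
For every policy, $3\mu-\nu\ge2f_2(u_2)$ and $3\mu-2\nu\ge f_2(u_2)$.
\end{lemma}
\begin{IEEEproof}
Order the BSs by decreasing $d_i$, using uniform variables $V_i$ as in the
proof of Lemma~\ref{l.rank}. Let
$d^-=\Pr\{G_{12}=1,V_2<V_1\mid\theta_1,V_1\}$ and $d^+=d_1-d^-$. Then
$d^-\le V_1$, $\Ex d^-=q/2$ and $\mu=2\Ex[d^-d_1]$. Counting triangles at
their middle vertex gives $\nu\le6\Ex[d^-d^+]$. Hence
$3\mu-\nu\ge6\Ex(d^-)^2$.

Let $x=1-u_2$ and $z=\min(V_1,x)$, so that $\Ex z=x-x^2/2=q/2$. If $z<x$, then
$d^-\le z$. Therefore, in all cases,
$$(d^-)^2\ge z^2+2z(d^--z)\ge z^2+2x(d^--z).$$
Taking expectations, $\Ex(d^-)^2\ge\Ex z^2=x^2-2x^3/3=f_2(u_2)/3$. This proves
the first claim. Conditioning on $\theta_1,\theta_2$ shows that $\nu\le\mu$.
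Thus $3\mu-2\nu\ge(3\mu-\nu)/2$, which gives the second claim.
\end{IEEEproof}

\begin{theorem}\label{t.three}
Suppose that $N\le3$. Then $\hitP\le\Phi(L)$ holds
\begin{itemize}
\item[(i)] for every block policy with $L$ blocks, whatever the distribution
of the supports;
\item[(ii)] for every policy with memory $L$, linear or not, provided that
$9p_3\le4p_2$.
\end{itemize}
In both classes the nested policy is therefore optimal up to a factor
$1-O(\sqrt{\log L/L})$.
\end{theorem}
\begin{IEEEproof}
We may assume that all decodable contents are served. Write
$h_1=(2h_1-h_2)/2+(3h_2-2h_3)/6+h_3/3$. By Lemma~\ref{l.memory},
$2h_1-h_2\ge\sum_jr_{j,1}=\sum_j(1-u_{j,1})^2$. Also $h_3\ge\Ex|A_{[3]}|$.
Hence
\begin{equation}\label{e.split}
L\ge\sum_j\Bigl(\frac{(1-u_{j,1})^2}{2}+\frac{1-u_{j,3}^3}{3}\Bigr)
+\frac{3h_2-2h_3}{6}.
\end{equation}

(i) Join each block of the BSs in $T$ to the contents in its support. We use
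classical facts about this bipartite graph~\cite{LP}. The generic rank equals
the size of a maximum matching, and so of a minimum vertex cover. A content is
decodable when deleting its column lowers the rank, that is, when every
maximum matching covers it. By the Dulmage--Mendelsohn decomposition, these
contents and the blocks adjacent to some other content form a minimum vertex
cover.

Let $R_i(X)$ count the blocks of BS $i$ whose support lies in $X$. The facts
above show that
$$H(Y_T)\le|X|+\sum_{i\in T}(L-R_i(X))$$
for every $X$, with equality for $X=A_T$. They also show that a maximum
matching matches $A_T$ into blocks supported in $A_T$. Fix such a matching
$M_{ik}$ for each pair $\{i,k\}\subset[3]$, depending only on the states of
that pair. With $B=A_{12}\cup A_{13}\cup A_{23}$ we obtain
\begin{equation}\label{e.blocks}
\sum_{i<k}H(Y_i,Y_k)-2H(Y_{[3]})\ge\sum_{i<k}|A_{ik}|-2|B|
+\sum_{i\ne l}\bigl(R_i(B)-R_i(A_{il})\bigr),
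\end{equation}
where the last sum runs over the six ordered pairs.

Let $\{i,k,l\}=[3]$. Suppose that $M_{ik}$ matches a content $j\in
A_{ik}\setminus A_{il}$ to a block of BS $i$. That block is supported in $B$
but not in $A_{il}$. So $R_i(B)-R_i(A_{il})$ is at least the number of such
contents. Given $\theta_i$ and $\theta_k$, each $j\in A_{ik}$ is matched to
one of these two BSs. That BS and BS $l$ fail to serve $j$ with conditional
probability at least $1-\max(d_i,d_k)$. By~\eqref{e.union}, the mean
contribution of $j$ to the right side of~\eqref{e.blocks} is thus at least
$$3q-2(3q-3\Ex d_1^2+\nu)+3\Ex[G_{12}(1-\max(d_1,d_2))]=3\mu-2\nu,$$
where we used $\Ex[G_{12}\max(d_1,d_2)]=2\Ex d_1^2-\mu$.
Lemma~\ref{l.graph} now gives $3h_2-2h_3\ge\sum_jf_2(u_{j,2})$. The profile
$(u_1,u_2,u_3,u_3,\ldots)$ costs $(1-u_1)^2/2+f_2(u_2)/6+(1-u_3^3)/3$.
By~\eqref{e.split}, these profiles of depth $3$ have total cost at most $L$.
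Since $N\le3$, their total gain is $\hitP$.

(ii) We first show that $3h_2-2h_3\ge\sum_j\mu_j$ for every policy. In terms
of mutual information,
\begin{equation}\label{e.info}
3h_2-2h_3=\Ex\bigl[I(Y_2;Y_3\mid Y_1)+I(Y_1;Y_3\mid Y_2)+I(Y_1;Y_2)\bigr].
\end{equation}
Fix $\theta_1,\theta_2$. Let $\rho_i(X)=H(W_X\mid Y_i)$ and
$X_s=\{j\in A_{12}:\min(d_{j,1},d_{j,2})>s\}$. The contents of
$A_{12}\cap A_{13}$ are determined both by $(Y_1,Y_2)$ and by $(Y_1,Y_3)$, so
$I(Y_2;Y_3\mid Y_1)\ge\rho_1(A_{12}\cap A_{13})$. As $\theta_3$ varies, this
set contains $j$ with probability $d_{j,1}\ind\{j\in A_{12}\}$.

If $\rho$ is submodular with $\rho(\emptyset)=0$, and a random set $X$
contains each $j$ with probability $z_j$, then
$\Ex\rho(X)\ge\int_0^1\rho(\{j:z_j>s\})\,ds$. This is the convexity of the
Lov\'asz extension~\cite{Lovasz}. As $\rho_1$ is also monotone, the average of
$I(Y_2;Y_3\mid Y_1)$ over $\theta_3$ is at least $\int_0^1\rho_1(X_s)\,ds$.
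The same holds with $1$ and $2$ exchanged. Moreover, every set $X$ satisfies
$$|X|\le I(W_X,Y_1;W_X,Y_2)\le\rho_1(X)+\rho_2(X)+I(Y_1;Y_2).$$
So~\eqref{e.info} is at least $\Ex\int_0^1|X_s|\,ds=\sum_j\mu_j$, as claimed.

Now fix $j$ and let $e=u_2^3-u_3^3\ge0$. We have
$q-2\Ex d_1^2+\nu=\Ex[G_{12}(1-G_{13})(1-G_{23})]\ge0$. Together
with~\eqref{e.union}, this gives
$$u_3^3\le1-3q+3\Ex d_1^2-\nu\le1-\tfrac32q+\tfrac12\nu,$$
that is, $\nu\ge f_2(u_2)-2e$. Lemma~\ref{l.graph} then yields
$\mu\ge f_2(u_2)-2e/3$. Define $v\in[0,u_2]$ by $v^2=u_2^2-4e/9$. Then
$$\frac\mu6+\frac{1-u_3^3}{3}\ge\frac{1-u_2^2}{2}+\frac{2e}{9}
=\frac{1-v^2}{2}.$$
The profile $(u_1,v,v,\ldots)$ costs $(1-u_1)^2/2+(1-v^2)/2$.
By~\eqref{e.split}, these profiles have total cost at most $L$. The gain of
this profile exceeds the probability that the policy serves $j$ by
$$p_2(u_2^2-v^2)+p_3(u_3^3-v^3)\ge\bigl(\tfrac49p_2-p_3\bigr)e\ge0.$$
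Hence $\hitP\le\Phi(L)$. The last assertion follows from
Theorem~\ref{t.main} with $K=3$.
\end{IEEEproof}

\section{Numerical Results}\label{s.num}
We compare the policies on two examples with equal popularities, where all
values have closed forms. The values for the nested policy are limits as
$L\to\infty$ with $L/J$ fixed. Theorem~\ref{t.main} gives no useful lower
bound for caches of a few blocks, such as those evaluated in~\cite{EB}.

\subsection{Hit Probability under the Boolean Model}
Let $t\ge2$, so that $p_2\ge p_1$, and let $L=5J/8$. The profile
$(1/2,0,0,\ldots)$ costs $5/8$. Each BS thus stores a random half of the
library, and fills its remaining $J/8$ blocks with combinations of all
contents.

This profile is optimal. Indeed, for $\lambda=2p_1/J$ we have
$F_{j,1}-F_{j,2}=p_1(2s-1)/J$, and $F_{j,2}-F_{j,l}\ge2s(p_2-p_1)/J\ge0$ for
$l\ge3$. So equality holds in~\eqref{e.weak}, and $1-\Phi(L)=e^{-t}(1+t/2)$.

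In the deterministic policies of~\cite{EB,ABG}, a content that needs $k$ BSs
takes memory at least $1/k$ and is served with probability $\tail(k)$. Since
$p_2\ge p_1$, all the points $(1/k,\tail(k))$ lie on or below the line through
those for $k=1$ and $k=2$. It is thus best to store a quarter of the library
uncoded and the rest in pairs, which gives miss probability $e^{-t}(1+3t/4)$.
The independent policy of~\cite{BG} has miss probability $e^{-5t/8}$.
Table~\ref{t.miss} lists some values. At $t=4$, the nested policy removes a
quarter of the misses of the better reference policy.

\begin{table}[h]
\centering
\caption{Miss probability $1-\hitP$ in the Boolean model, $L=5J/8$.}
\label{t.miss}
\begin{tabular}{l|cccc}
Mean coverage $t$ & 2 & 3 & 4 & 5\\ \hline
Deterministic coding~\cite{EB,ABG} & 0.338 & 0.162 & 0.073 & 0.032\\
Independent uncoded~\cite{BG} & 0.287 & 0.153 & 0.082 & 0.044\\
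Nested coding & 0.271 & 0.124 & 0.055 & 0.024
\end{tabular}
\end{table}

\subsection{Comparison with Random Separate Coding}
Let $p_1=1/3$, $p_2=2/3$ and $L=J/2$. The profile $(3/4,1/4,1/4,\ldots)$ has
cost $1/2$ and gain $17/24$. We show that no policy of
Remark~\ref{r.separate} exceeds $2/3=16/24$, a value attained both
by~\cite{EB} and by~\cite{BG}.

We use the standard rounding of fractional vertex covers. Draw one variable
$\xi$, uniform on $(0,1/2)$. Replace each share $w$ by $0$ if $w<\xi$, by $1$
if $w>1-\xi$, and by $1/2$ otherwise. This preserves mean sizes, and any set
of one or two BSs that served a content still serves it. Given $\xi$, let $x$
and $z$ be the probabilities of the shares $1$ and $1/2$ for some content. Its
probability of being served, minus its mean size, is
$$\tfrac13x+\tfrac23(2x-x^2+z^2)-x-\tfrac12z.$$
This is convex in $z\in[0,1-x]$. At the two endpoints it equals
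$\frac23x(1-x)$ and $\frac16(1-x)$, so it is at most $1/6$. Averaging over
$\xi$ and over the contents gives $\hitP\le1/6+1/2=2/3$.

\section{Conclusion}\label{s.conc}
Randomization and coding across contents can be combined in one placement, and
for large caches the combination can outperform each of them. The nested
policy asymptotically attains the explicit value~\eqref{e.Phi} for every
coverage and popularity distribution. This value is the asymptotic optimum
over nearly ranked policies with arbitrary codes. Under at most threefold
coverage it is also the asymptotic optimum over all block policies.

Two questions remain open. The first is whether a policy with large disorder
can exceed $\Phi(L)$ in the cases not settled here;
Proposition~\ref{p.constant} limits any such advantage to a factor $1/0.7$.
The second is to find the exact optimum for caches of a few blocks. Placements
that use the positions of the BSs lie outside our model, and our upper bounds
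do not apply to them.

\end{document}
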